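# Optimal Central Limit Rates for Asynchronous Q-Learning over All Stepsizes and Averaging Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the $K^{-1/6}$ Wasserstein rate in Liu's central limit theorem for asynchronous averaged Q-learning can be improved by choosing the stepsizes and the averaging weights. If one stepsize sequence must serve every horizon $K$, the best exponent valid under the stated assumptions of that theorem is $1/6$ for uniform weights, $1/5$ for nonnegative weights, and $2/7$ for signed weights. If the stepsizes may depend on $K$, the exponents become $1/4$, $1/4$ and $1/3$. The lower bounds hold on one four-state MDP for arbitrary deterministic stepsizes in $[0,1]$, and explicit schemes match them up to constant factors.

## 1 Introduction

A reinforcement learning agent often has to estimate the value of its actions from a single trajectory. Asynchronous Q-learning (Watkins and Dayan, 1992) does so by updating one entry of a table after each transition. It is a nonlinear stochastic approximation (SA) algorithm with Markovian noise, and SA methods give finite-sample bounds on its error (Benveniste et al., 1990; Chen et al., 2021).

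Statistical inference also requires the distribution of the error. Averaging the iterates yields a central limit theorem (CLT) with optimal covariance (Polyak and Juditsky, 1992). Rates in this CLT are known for Markovian linear SA and TD learning (Srikant, 2024; Wu et al., 2025; Samsonov et al., 2025). For asynchronous Q-learning, Liu (2025) gave the rate $\tilde O(K^{-1/6})$ in Wasserstein distance and proposed strengthening it. Rubtsov et al. (2026) obtained the same exponent in another metric.

The closest works are Liu (2026) and Zhang and Xie (2026). Both improve the exponent to $1/4$ when the limiting covariance is positive definite, and both give matching lower bounds for polynomial stepsizes and uniform averaging. Lower bounds for polynomial stepsizes are also known for averaged SGD (Sheshukova et al., 2025) and for partial-sum processes (Li et al., 2026). These results leave open what other stepsizes or weights can achieve. The upper bounds also exclude every MDP with a deterministic transition, since its limiting covariance is singular.

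In this work we optimize over all deterministic stepsizes in $[0,1]$ and all real averaging weights, with no monotonicity or regularity condition. We allow singular covariance, as the statement of Liu's (2025) theorem does. We find the optimal exponent in each of six natural classes of schemes. In particular, no scheme attains the classical rate $K^{-1/2}$ on all MDPs: the limit is $K^{-1/3}$.

## 2 Preliminaries

Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be a finite discounted MDP with deterministic rewards in $[0,1]$, and put $d=|\mathcal S||\mathcal A|$. Write $\mathcal T$ for the Bellman optimality operator, $Q^*$ for its fixed point, and $V^*(s)=\max_aQ^*(s,a)$. A fixed behavior policy generates transitions $y_k=(s_k,a_k,s_{k+1})$.

**Assumption 1.** Every state $s$ has a unique optimal action $\pi^*(s)$.

**Assumption 2.** The chain $\{y_k\}$ is irreducible and aperiodic, and the stationary law $\mu$ of $(s_k,a_k)$ satisfies $\rho:=\min\mu(s,a)>0$.

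Under Assumption 2, Assumption 1 is equivalent to the condition used by Liu (2025), namely
$$\|(P^{\pi}-P^{\pi^*})(Q-Q^*)\|_\infty\le L\|Q-Q^*\|_\infty^2\quad\text{for $\pi$ greedy with respect to }Q.$$
Indeed, uniqueness makes the left side vanish near $Q^*$. If there is a tie, raising a suitable tied entry by $t$ makes the left side a positive multiple of $t$.

Starting from a deterministic $Q_0\in[0,(1-\gamma)^{-1}]^d$, the algorithm computes
$$Q_{k+1}=Q_k+\alpha_kU(Q_k,y_k),\qquad U(Q,(s,a,s'))=e_{s,a}\big[r(s,a)+\gamma\max_{a'}Q(s',a')-Q(s,a)\big].$$
Let $\Delta_k=Q_k-Q^*$ and $\mathcal F_k=\sigma(s_0,a_0,\dots,s_k)$. The noise $\xi_k=U(Q^*,y_k)$ satisfies $\mathbb E[\xi_k\mid\mathcal F_k]=0$. As noted by Liu (2026), the matrices in the CLT are therefore
$$A=\operatorname{diag}(\mu)(I-\gamma P^{\pi^*}),\qquad \Sigma=\operatorname{diag}\big(\mu(s,a)\gamma^2\operatorname{Var}_{s'\sim P(\cdot|s,a)}V^*(s')\big).$$

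A *scheme* specifies, for each horizon $K$, deterministic stepsizes $\alpha_0,\dots,\alpha_{K-1}\in[0,1]$ and deterministic real weights $w_1,\dots,w_K$ with sum $K$. Its estimate is $K^{-1}\sum_kw_kQ_k$, and its Gaussian approximation error is
$$\mathcal E_K=\mathcal W_1\Big(K^{-1/2}\sum_{k=1}^Kw_k\Delta_k,\ \mathcal N(0,A^{-1}\Sigma A^{-\top})\Big).$$
Here $\mathcal W_1$ is the 1-Wasserstein distance for the Euclidean norm $\|\cdot\|$.

A scheme is *horizon-free* if its stepsizes do not depend on $K$. A *horizon-aware* scheme has no such restriction. The weights may always depend on $K$. They are *uniform* if $w_k=1$, *nonnegative* if $w_k\ge0$, and *signed* if unrestricted.

## 3 Main Results

We show that the best rate a scheme can guarantee under Assumptions 1 and 2 is $K^{-\theta}$, with $\theta$ as follows.

| Stepsizes | Uniform weights | Nonnegative weights | Signed weights |
|---|---|---|---|
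| Horizon-free | $1/6$ | $1/5$ | $2/7$ |
| Horizon-aware | $1/4$ | $1/4$ | $1/3$ |

### 3.1 Lower Bounds

**Theorem 3.** There are absolute constants $c,K_0>0$ and an instance satisfying Assumptions 1 and 2, with four states, six actions and a fixed initialization, such that the following hold for all $K\ge K_0$.

(a) Every scheme has $\mathcal E_K\ge cK^{-1/3}$. Every scheme with nonnegative weights has $\mathcal E_K\ge cK^{-1/4}$.

(b) Every horizon-free scheme has
$$\max_{n\le K}\sqrt{n/K}\,\mathcal E_n\ge cK^{-\theta},$$
where $\theta=2/7$ for signed weights, $\theta=1/5$ for nonnegative weights, and $\theta=1/6$ for uniform weights. In particular, $\limsup_KK^\theta\mathcal E_K\ge c$.

Part (b) involves several horizons because a single stepsize sequence can be tuned to a sparse set of them.

The instance has singular covariance, but the theorem also limits bounds for nonsingular problems. For $\delta\in(0,1)$, let $\mathcal M_\delta$ be the same instance with transition law $(1-\delta)P+\delta\,\mathrm{Unif}(\mathcal S)$.

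**Corollary 4.** Every $\mathcal M_\delta$ has positive definite $\Sigma$. The quantities $d$, $\rho^{-1}$, $(1-\gamma)^{-1}$, $L$ and the mixing time are bounded uniformly in $\delta$. Theorem 3 remains true with $\mathcal E_n$ replaced by $\sup_\delta\mathcal E_n(\mathcal M_\delta)$.

Thus, even if positive definiteness is assumed, no bound whose constant depends only on these five quantities can improve on the table.

### 3.2 Proof Sketch of Theorem 3

Suppose the error is at most $\varepsilon$. We show that this forces the stepsizes to be large, and that large stepsizes force an error. Appendix A gives the full proof.

**Step 1: Constructing the Instance.** One entry $u$ of the table averages independent signs. Two entries $v,v'$ track $u$ through deterministic transitions. All three coincide under the limiting Gaussian, so any difference between their averages is charged in full by $\mathcal W_1$.

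**Step 2: Almost Every Sample Must Count.** A quantitative Rao–Blackwell argument shows that all but $O(\varepsilon K)$ of the samples must have a substantial influence on the average of $u$.

**Step 3: Stepsizes Must Be Large.** That influence must also reach $v$ before the run ends. An exact identity turns this requirement into $\alpha_j\gtrsim1/(\varepsilon\sqrt{K(K-j)})$ for all but $O(\varepsilon K)$ times $j$.

**Step 4: Large Stepsizes Are Costly.** Suppose a quarter of the stepsizes are at least $\underline\alpha$. Since $v$ and $v'$ are updated at different random times, their averages differ, which gives $\varepsilon\gtrsim\sqrt{\underline\alpha}$. With nonnegative weights the Markovian bias cannot cancel, which gives $\varepsilon\gtrsim\underline\alpha\sqrt K$.

**Step 5: Balancing.** Step 3 gives $\underline\alpha\gtrsim1/(\varepsilon K)$. For horizon-free schemes, applying it at many horizons gives $\underline\alpha\gtrsim1/(\varepsilon^{3/2}K)$. If the weights are also uniform, a separate argument gives $\underline\alpha\gtrsim1/(\varepsilon^2K)$. Substituting into Step 4 produces the table.

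### 3.3 Matching Upper Bounds

Our stepsizes have the form $\alpha_k=\ell_k^{-\beta}$ for an integer profile $\ell$. For a target exponent $\theta$, define the windows $J_m=[2^m,2^m+\lceil2^{m(1-\theta)}\rceil)\cap\mathbb Z$ and the profiles
$$\ell_k^K=1+|K+1-k|,\qquad \ell_k^*=\min\Big\{k+1,\ \min_{m\ge6}\big(\lceil2^{m/2}\rceil+\operatorname{dist}(k,J_m)\big)\Big\}.$$
The first raises the stepsize near the horizon, and the second raises it on the short windows $J_m$.

The weights are
$$w_k=\kappa\big(\omega_k-\lambda\mathbf 1_J(k)\big),\qquad \omega_k=\min\{1,(K+1-k)/n\},\qquad 1\le k\le K.$$
Here $J$ is the window $J_m$ with $K/8<2^m\le K/4$, and $\kappa$ makes the weights sum to $K$. In the two signed schemes, $\lambda$ is chosen so that $\sum_kw_k\alpha_k=0$. In the others, $\lambda=0$.

| Scheme | $\theta$ | $\beta$ | $\ell_k$ | $n$ |
|---|---|---|---|---|
| Horizon-free, uniform | $1/6$ | $2/3$ | $k+1$ | $1$ |
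| Horizon-free, nonnegative | $1/5$ | $7/10$ | $k+1$ | $\lceil K^{4/5}\rceil$ |
| Horizon-free, signed | $2/7$ | $4/7$ | $\ell_k^*$ | $\lceil K^{5/7}\rceil$ |
| Horizon-aware, uniform | $1/4$ | $3/4$ | $\min\{k+1,\ell_k^K\}$ | $1$ |
| Horizon-aware, signed | $1/3$ | $2/3$ | $\min\{\ell_k^*,\ell_k^K\}$ | $1$ |

**Theorem 5.** Under Assumptions 1 and 2, each of these schemes satisfies $\mathcal E_K\le CK^{-\theta}$ for all $K$ larger than an absolute constant. The constant $C$ depends only on the MDP and the behavior policy.

The schemes use no knowledge of the MDP. The first row recovers the exponent of Liu (2025) without the positive definiteness that its proof implicitly uses, a requirement pointed out by Liu (2026) and Zhang and Xie (2026).

The choice of $\lambda$ is a single-run form of Richardson–Romberg extrapolation. Cancelling a bias proportional to the stepsize is an established idea: see Dieuleveut et al. (2020) for SGD, Huo et al. (2023) for Markovian linear SA, and Zhang and Xie (2024) for Q-learning.

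## 4 Conclusion

Choosing the stepsizes and weights can raise the exponent in the CLT for asynchronous averaged Q-learning from $1/6$ to $1/3$, and no further. With nonnegative weights the limit is $1/4$, or $1/5$ if the stepsizes are horizon-free. These results concern the worst case over MDPs and the fixed Gaussian target of the CLT. They do not cover data-dependent stepsizes or modified update rules, and we have not optimized the dependence of the upper bounds on $d$, $\rho$ and $\gamma$.

## References

- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 1982.
- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
- Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567, 2021.
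- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.
- C.-G. Esseen. On mean central limit theorems. *Kungl. Tekn. Högsk. Handl.* 121, 1958.
- D. Huo, Y. Chen and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS*, 2023.
- X. Li, J. Liang and Z. Zhang. Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338, 2026.
- X. Liu. Central limit theorems for asynchronous averaged Q-learning. arXiv:2509.18964, 2025.
- X. Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850, 2026.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
- A. Rubtsov, S. Samsonov, V. Ulyanov and A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323, 2026.
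- S. Samsonov, M. Sheshukova, E. Moulines and A. Naumov. Statistical inference for linear stochastic approximation with Markovian noise. arXiv:2505.19102, 2025.
- M. Sheshukova et al. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719, 2025.
- R. Srikant. Rates of convergence in the central limit theorem for Markov chains, with an application to TD learning. arXiv:2401.15719, 2024.
- C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.
- W. Wu, Y. Wei and A. Rinaldo. Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. arXiv:2502.13822, 2025.
- Y. Zhang and Q. Xie. Constant stepsize Q-learning: distributional convergence, bias and extrapolation. *Reinforcement Learning Conference*, 2024.
- Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

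## Appendix A. Proof of Theorem 3

In this appendix $c,C>0$ are absolute constants that may change from line to line. The *mass* of a set of times is the sum of its stepsizes. We use four classical facts.

- **(F1)** If $Y=\sum_jt_j\eta_j$ with independent uniform signs $\eta_j$, then $\mathbb P(Y^2\ge\|t\|^2/2)\ge1/12$ by the Paley–Zygmund inequality. Hence $\mathbb E|Y|\ge c\|t\|$.
- **(F2)** For such signs, $\mathcal W_1(N^{-1/2}\sum_{j\le N}\eta_j,\mathcal N(0,1))\le CN^{-1/2}$ (Esseen, 1958).
- **(F3)** If $0\le Y\le M$ and $\mathbb EY\ge tM$, then $\mathbb P(Y\ge tM/2)\ge t/2$.
- **(F4)** A finite martingale difference sequence satisfies $t\,\mathbb P(\sum_iD_i^2>t^2)\le3\,\mathbb E|\sum_iD_i|$ for all $t>0$ (Burkholder, 1973, Theorem 3.1).

### A.1 The Instance

Let $\mathcal S=\{0,1,+,-\}$ and $\gamma=1/4$. Neither the behavior policy nor the law of the next state depends on the current state. With $q=0.165$ and $q'=0.01$, they are as follows.

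| Action | $\mathsf g_0$ | $\mathsf g_0'$ | $\mathsf g_1$ | $\mathsf g_+$ | $\mathsf f$ | $\mathsf f'$ |
|---|---|---|---|---|---|---|
| Probability | $q$ | $q$ | $2q$ | $q$ | $q$ | $q'$ |
| Next state | $0$ | $0$ | $1$ | $+$ | uniform on $\pm$ | uniform on $\pm$ |

We generate the trajectory from i.i.d. actions $a_k$ and independent uniform signs $\eta_k$, for $k\ge-1$. After $\mathsf f$ or $\mathsf f'$, the state $s_{k+1}$ is the sign of $\eta_k$. The pair $(a_{-1},\eta_{-1})$ generates $s_0$. Every state is reachable in one step from every state, so Assumption 2 holds.

The reward is $1$ at $(+,\mathsf g_+)$, and $1/2$ at $(-,\mathsf g_+)$, $(1,\mathsf g_+)$ and $(0,\mathsf f)$. All other rewards are zero. For $Q\in[0,4/3]^d$, every update target is at least $1/2$ at these four pairs and at most $1/3$ elsewhere. These four pairs are therefore the optimal ones, and Assumption 1 holds. In particular, $V^*(+)=4/3$, $V^*(-)=5/6$ and $Q^*(0,\mathsf g_+)=1/3$.

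Take $Q_0=Q^*$, except that $Q_0(0,\mathsf g_+)=0$. Updates are convex combinations, so the greedy policy is always $\pi^*$. The entries $Q_k(\pm,\mathsf g_+)$ never change. Define the rescaled errors
$$u_k=16\Delta_k(0,\mathsf f),\quad v_k=64\Delta_k(1,\mathsf g_0),\quad v_k'=64\Delta_k(1,\mathsf g_0'),\quad z_k=-3\Delta_k(0,\mathsf g_+),\quad b_k=16\Delta_k(+,\mathsf f').$$
Let $I_k^x$ indicate that the pair belonging to $x\in\{u,v,v',z,b\}$ is visited at time $k$. Then, exactly,
$$
\begin{aligned}
u_{k+1}&=u_k+\alpha_kI_k^u(\eta_k-u_k),& v_{k+1}&=v_k+\alpha_kI_k^v(u_k-v_k),\\
b_{k+1}&=b_k+\alpha_kI_k^b(\eta_k-b_k),& z_{k+1}&=(1-\alpha_kI_k^z)z_k,
\end{aligned}\tag{1}
$$
and $v'$ follows the recursion of $v$ with $I^{v'}$. All of these start at $0$, except $z_0=1$.

Write $S^x=\sum_{k=1}^Kw_kx_k$ and $p=2q^2$. The limiting Gaussian $Z$ satisfies $(AZ)(s,a)=0$ at every deterministic transition. In the rescaled coordinates this gives $Z^z=0$ and $Z^u=Z^v=Z^{v'}\sim\mathcal N(0,1/p)$. Thus $\mathcal E_K\le\varepsilon$ implies
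$$\mathcal W_1\big(S^u/\sqrt K,\mathcal N(0,1/p)\big)\le C\varepsilon,\tag{2}$$
$$\mathbb E|S^z|+\mathbb E|S^u-S^v|+\mathbb E|S^v-S^{v'}|+|\mathbb ES^b|\le C\varepsilon\sqrt K.\tag{3}$$

**Visits.** For $x\in\{u,v,v',z\}$, the indicator $I_k^x$ is a function of $(a_{k-1},a_k)$. For a finite set $F$ of times, $\mathbb E\prod_{k\in F}I_k^x$ is $0$ if $F$ contains consecutive times, and $p^{|F|}$ otherwise. These four indicator processes therefore have the same law. Indicators at times of equal parity are independent, and one parity carries at least half the mass of $F$. Hence
$$\mathbb E\prod_{k\in F}(1-\alpha_kI_k^u)\le\exp\Big(-\frac p2\sum_{k\in F}\alpha_k\Big).\tag{4}$$

**Influences.** For $0\le j<K$, put
$$\phi_j^x=\sum_{k=j+1}^Kw_k\prod_{i=j+1}^{k-1}(1-\alpha_iI_i^x),\qquad \psi_j^x=\alpha_jI_j^x\phi_j^x.$$
By (1), $S^u=\sum_j\psi_j^u\eta_j$ and $S^b=\sum_j\psi_j^b\eta_j$.

For $x\in\{u,v,v'\}$, let $\Phi_j^x$ be $\phi_j^x$ with $I_{j+1}^x$ replaced by $0$. It depends only on the actions after time $j$, and its law does not depend on $x$. It equals $\phi_j^x$ whenever $s_{j+1}$ is not the state belonging to $x$. We call a time $j\in[0,K)$ *efficient* if
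$$\mathbb P(\alpha_j\Phi_j^u\ge1/2)\ge0.9.$$

**Response over short intervals.** Let $\tilde v$ follow the recursion of $v$, with $I_k^v$ replaced by any $[0,1]$-valued function of the actions. Given the actions, $u_k$ and $\tilde v_k$ are linear in the signs. If $j<k$ and the open interval $(j,k)$ has mass at most $1/4$, then
$$\text{the coefficient of }\eta_j\text{ in }u_k-\tilde v_k\text{ is at least }\tfrac12\alpha_jI_j^u.\tag{5}$$
Indeed, the coefficient is at least $\frac34\alpha_jI_j^u$ in $u_k$ and at most $\frac14\alpha_jI_j^u$ in $\tilde v_k$.

Finally, if $[0,i)$ has mass greater than $1/8$, let $j(i)$ be the largest time for which $[j(i),i)$ has mass greater than $1/8$. Then $(j(i),i)$ has mass at most $1/8$, and Cauchy–Schwarz gives
$$\sum_{j(i)\le j<i}\alpha_j^2\ge\frac1{64(i-j(i))}.\tag{6}$$

### A.2 Almost Every Time Is Efficient

**Lemma 6.** If $\varepsilon\ge\max\{\mathcal E_K,K^{-1/2}\}$, then all but $C\varepsilon K$ times are efficient.

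*Proof.* Let $N=\sum_{j<K}I_j^u$. It has mean $pK$ and variance at most $K$. Telescoping gives
$$K-\sum_j\psi_j^u=\sum_kw_k\prod_{i<k}(1-\alpha_iI_i^u),$$
and the right side has the law of $S^z$. If $N\ge1$, add this quantity to the coefficient $\psi_j^u$ of the first visit. The resulting coefficients $\tilde\psi_j$ sum to $K$. Define
$$X=\frac{\sqrt K}N\sum_jI_j^u\eta_j,\qquad t_j=\frac{I_j^u(\tilde\psi_j-K/N)}{\sqrt K},\qquad Y=\sum_jt_j\eta_j,$$
and set $X=Y=0$ and $t=0$ if $N=0$. By (3), $\mathbb E|X+Y-S^u/\sqrt K|\le C\varepsilon$. By (2), $X+Y$ is then within $C\varepsilon$ of $\mathcal N(0,1/p)$ in $\mathcal W_1$.

The same is true of $X$. On $\{N\ge pK/2\}$, (F2) bounds the distance conditional on the actions by $CK^{-1/2}+C|N-pK|/K$. The complement has probability at most $C/K$, and $|X|\le\sqrt K$ there. For the 1-Lipschitz function $f(x)=\sqrt{1+x^2}$, we conclude that
$$\mathbb Ef(X+Y)-\mathbb Ef(X)\le C\varepsilon.\tag{7}$$

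Now condition on the actions. By symmetry, the conditional mean of $f'(X)\eta_j$ is the same for every visit $j$. Since $\sum_jt_j=0$, we get $\mathbb E[f'(X)Y]=0$.

Put $R=\sqrt{48/p}$. The remainder $f(x+y)-f(x)-f'(x)y$ is always nonnegative, and it is at least $c\min\{y^2,1\}$ when $|x|\le R$. If $N\ge pK/2$, Chebyshev's inequality gives $|X|>R$ conditional probability at most $1/24$. By (F1), the event $\{|X|\le R,\ Y^2\ge\|t\|^2/2\}$ then has conditional probability at least $1/24$. Thus (7) yields
$$\mathbb E\min\{\|t\|^2,1\}\le C\varepsilon+C/K\le C\varepsilon.$$

Since $K/N\ge1$, each visit with $\tilde\psi_j<1/2$ has $t_j^2\ge1/(4K)$. The number of visits with $\psi_j^u<1/2$ is therefore at most $1+4K\min\{\|t\|^2,1\}$. Taking expectations gives
$$p\sum_j\mathbb P(\alpha_j\Phi_j^u<1/2)\le C\varepsilon K.$$
Each inefficient time contributes at least $p/10$ to the left side. ∎

### A.3 The Stepsizes Must Be Large

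**Lemma 7.** If $\varepsilon\ge\max\{\mathcal E_K,K^{-1/2}\}$, then all but $C\varepsilon K$ times $j<K$ satisfy
$$\alpha_j\ge\frac c{\varepsilon\sqrt{K(K-j)}}.$$

*Proof.* We may assume $\varepsilon\le1$. Write $S^u-S^v=\sum_jh_j\eta_j$, where $h$ depends only on the actions. By (F1) and (3),
$$\mathbb E\|h\|\le C\varepsilon\sqrt K.\tag{8}$$

Fix actions with $I_j^u=1$. The linear recursions for $u$ and $v$ make sense for real inputs $\eta_i$. Feed them $\eta_i=0$ for $i<j$, $\eta_j=1$, and $\eta_i=\alpha_j$ for $i>j$. Then $u_k=v_k=0$ for $k\le j$, while for $k>j$,
$$u_k=\alpha_j,\qquad u_k-v_k=\alpha_j\prod_{i=j+1}^{k-1}(1-\alpha_iI_i^v).$$
Computing $S^u-S^v$ in two ways gives the identity
$$\alpha_j\Phi_j^v=h_j+\alpha_j\sum_{i>j}h_i\qquad\text{on }\{I_j^u=1\}.\tag{9}$$

By (8), for a suitable constant $C_1$ the event $\Omega=\{\|h\|\le C_1\varepsilon\sqrt K\}$ has probability at least $1-p/4$. Moreover,
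$$\sum_j\mathbb P(\Omega,\ |h_j|>1/4)\le16C_1^2\varepsilon^2K.$$
Together with Lemma 6, this shows that all but $C\varepsilon K$ times $j$ are efficient and satisfy $\mathbb P(\Omega,|h_j|>1/4)\le p/4$.

For such a $j$, the event $\{I_j^u=1,\ \alpha_j\Phi_j^v\ge1/2\}$ has probability at least $0.9p$. It therefore meets $\Omega\cap\{|h_j|\le1/4\}$. At an outcome in the intersection, (9) and Cauchy–Schwarz give $1/4\le\alpha_j\sqrt{K-j}\cdot C_1\varepsilon\sqrt K$. ∎

**Lemma 8.** Consider a horizon-free scheme with uniform weights. Suppose $\varepsilon\ge K^{-1/2}$ and $\sqrt n\,\mathcal E_n\le\varepsilon\sqrt K$ for all $n\le K$. Then every time that is efficient at horizon $K$ has $\alpha_j\ge c/(\varepsilon^2K)$.

*Proof.* Let $[i,n)\subseteq[0,K)$ be a longest interval of mass at most $1/8$, and let $m=n-i$. We claim that $m\le C\varepsilon^2K$, and may assume $m\ge1$.

If $[0,i)$ has mass at most $1/8$, then $z_k\ge3/4$ for all $k\le n$. Applying (3) at horizon $n$ gives $m\le n\le C\varepsilon\sqrt K\le C\varepsilon^2K$.

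Otherwise $j(i)$ exists, and $i-j(i)\le m+1$ by maximality of $m$. For $j(i)\le j<i$, the interval $(j,n)$ has mass at most $1/4$. By (5), the coefficients of $S^u-S^v$ at horizon $n$ satisfy $h_j\ge m\alpha_jI_j^u/2$ for these $j$. As in (8), $\mathbb E\|h\|\le C\sqrt n\,\mathcal E_n$. Jensen's inequality and (6) now give
$$C\varepsilon\sqrt K\ge\mathbb E\|h\|\ge\frac{pm}{16\sqrt{m+1}},$$
which proves the claim.

Every $m+1$ consecutive times in $[0,K)$ have mass greater than $1/8$. By (4), $\mathbb E\Phi_j^u\le C(m+1)\le C\varepsilon^2K$ at horizon $K$. Since $\Phi_j^u\ge0$, an efficient time has $\alpha_j\mathbb E\Phi_j^u\ge0.45$. ∎

### A.4 The Cost of Large Stepsizes

Fix a small absolute constant $\varepsilon_0$. In particular, we require that Lemma 6 leaves at most $K/32$ inefficient times when $\varepsilon\le\varepsilon_0$.

**Lemma 9.** Suppose $\max\{\mathcal E_K,K^{-1/2}\}\le\varepsilon\le\varepsilon_0$, and at least $K/4$ times $j<K$ have $\alpha_j\ge\underline\alpha>0$. Then:

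(i) $\varepsilon^2\ge c\,\underline\alpha$.

(ii) If the weights are nonnegative, $\varepsilon\ge c\,\underline\alpha\sqrt K$.

*Proof of (i).* Generate each action in two stages. First draw it with $\mathsf g_0$ and $\mathsf g_0'$ merged. Then use an independent sign $\sigma_k$ to choose between those two. Let $\mathcal G$ be generated by the merged actions and all the $\eta_k$. Both $u_k$ and $\bar I_k=I_k^v+I_k^{v'}$ are $\mathcal G$-measurable, and $I_k^v=\bar I_k(1+\sigma_k)/2$. The conditional mean
$$\bar v_k=\mathbb E[v_k\mid\mathcal G]=\mathbb E[v_k'\mid\mathcal G]$$
follows the recursion of $v$ with $\bar I_k/2$ in place of $I_k^v$.

Starting from $\mathcal G$, reveal $\sigma_{K-1},\dots,\sigma_0$ in this order. For each $i$,
$$S^v=\sum_{k\le i}w_kv_k+\phi_i^v\big[v_i+\alpha_iI_i^v(u_i-v_i)\big]+\sum_{k>i}\psi_k^vu_k.$$
Given $\mathcal G$, the first sum and $v_i$ depend only on the $\sigma_k$ with $k<i$. The last sum and $\phi_i^v$ depend only on those with $k>i$. The same holds for $v'$. Since $\mathbb E[S^v-S^{v'}\mid\mathcal G]=0$, the difference $S^v-S^{v'}$ is the sum of the martingale differences
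$$D_i=\tfrac12\sigma_i\bar I_i\,\alpha_i(\Phi_i^v+\Phi_i^{v'})(u_i-\bar v_i).\tag{10}$$
We replaced $\phi$ by $\Phi$ because $\bar I_i=1$ implies $s_{i+1}=0$.

Let $m=\lceil2/\underline\alpha\rceil$. If $m+1>K/32$, then $\underline\alpha\le128/K\le128\varepsilon^2$ and we are done. Otherwise split $[0,K)$ into consecutive blocks of length $m$, the last possibly shorter. A block of mass at most $1/8$ contains at most $m/16$ times with $\alpha_j\ge\underline\alpha$. There are at most $2K/m$ blocks, so at least $K/8$ times lie in blocks of mass greater than $1/8$.

Shift these times forward by $m+1$, and discard those that are inefficient or at least $K$. At least $K/16$ times $i$ remain. For each of them, $j(i-1)$ exists and $i-1-j(i-1)\le2m$.

Fix such an $i$. By (5), the variance of $u_{i-1}-\bar v_{i-1}$ given the actions is at least
$$\tfrac14\sum_{j(i-1)\le j<i-1}\alpha_j^2I_j^u.$$
By (6) and (F3), this is at least $c\underline\alpha$ with probability at least $p/2$. Using (F1), we obtain the first of the following bounds:
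$$\mathbb P\big((u_{i-1}-\bar v_{i-1})^2\ge c\underline\alpha\big)\ge c,\qquad \mathbb P(\bar I_i=1)=2p,\qquad \mathbb P\big(\alpha_i(\Phi_i^v+\Phi_i^{v'})\ge1\big)\ge0.8.$$
The third holds because $i$ is efficient. These events depend on the draws up to time $i-2$, at times $i-1$ and $i$, and after time $i$, respectively. They are therefore independent.

On $\{\bar I_i=1\}$ we have $a_{i-1}=\mathsf g_1$, so $u_i-\bar v_i=u_{i-1}-\bar v_{i-1}$. Hence (10) gives $\mathbb P(D_i^2\ge c\underline\alpha)\ge c$. Applying (F3) to the number of times with $D_i^2\ge c\underline\alpha$ gives $\mathbb P(\sum_iD_i^2>c\underline\alpha K)\ge c$. By (F4) and (3),
$$c\sqrt{\underline\alpha K}\le\mathbb E|S^v-S^{v'}|\le C\varepsilon\sqrt K.$$

*Proof of (ii).* For $j\le K-2$ we have $\phi_j^b=w_{j+1}+(1-\alpha_{j+1}I_{j+1}^b)\phi_{j+1}^b$, and $\phi_{j+1}^b$ depends only on draws after time $j$. On $\{I_j^b=1\}$ we also have $I_{j+1}^b=\mathbf 1\{\eta_j=1,\ a_{j+1}=\mathsf f'\}$. Averaging over $\eta_j$ in the $j$th term of $S^b=\sum_j\psi_j^b\eta_j$ gives
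$$\mathbb ES^b=-\tfrac12\,\mathbb P(I_0^b=1)\sum_{i=1}^{K-1}\alpha_{i-1}\alpha_i\,\mathbb E\big[\mathbf 1\{a_i=\mathsf f'\}\phi_i^b\big].\tag{11}$$
Every summand is nonnegative. Since $I_l^b\le\mathbf 1\{a_l=\mathsf f'\}$ and the actions are independent,
$$\mathbb E\big[\mathbf 1\{a_i=\mathsf f'\}\phi_i^b\big]\ge q'\sum_{k>i}w_k\exp\Big(-2q'\sum_{i<l<k}\alpha_l\Big)\ge c\,\mathbb E\Phi_i^u.$$
The last inequality uses (4) and $2q'\le p/2$. An efficient $i$ has $\alpha_i\mathbb E\Phi_i^u\ge0.45$, and at least $K/8$ efficient times $i\ge1$ have $\alpha_{i-1}\ge\underline\alpha$. Thus $|\mathbb ES^b|\ge c\underline\alpha K$, and (3) completes the proof. ∎

### A.5 Proofs of Theorem 3 and Corollary 4

*Part (a).* Let $\varepsilon=\max\{\mathcal E_K,K^{-1/2}\}$. We may assume $\varepsilon\le\varepsilon_0$. By Lemma 7, Lemma 9 applies with $\underline\alpha=c/(\varepsilon K)$. It gives $\varepsilon^3\ge c/K$ in general, and $\varepsilon^2\ge cK^{-1/2}$ for nonnegative weights. For large $K$ these bounds force $\varepsilon>K^{-1/2}$, so $\varepsilon=\mathcal E_K$.

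*Part (b).* Let
$$\varepsilon=\max\Big\{K^{-1/2},\ \max_{n\le K}\sqrt{n/K}\,\mathcal E_n\Big\},$$
and again assume $\varepsilon\le\varepsilon_0$. Lemma 7 applies with $2\varepsilon$ at every horizon $n\in[K/2,K]$. Take $m=\lceil C_2\varepsilon K\rceil$ with $C_2$ large, and decrease $\varepsilon_0$ so that $m\le K/2$. For each such $n$, at least half the times in $[n-m,n)$ satisfy
$$\alpha_j\ge\frac c{\varepsilon\sqrt{Km}}\ge\frac c{\varepsilon^{3/2}K}.$$
Using the horizons $n=K,K-m,K-2m,\dots$ that are at least $K/2$, we find at least $K/4$ such times. Lemma 9 gives $\varepsilon^{7/2}\ge c/K$ in general, and $\varepsilon^{5/2}\ge cK^{-1/2}$ for nonnegative weights.

For uniform weights, Lemmas 6 and 8 allow $\underline\alpha=c/(\varepsilon^2K)$, and Lemma 9(ii) gives $\varepsilon^3\ge cK^{-1/2}$.

These are the exponents $2/7$, $1/5$ and $1/6$. In each case $\varepsilon>K^{-1/2}$ for large $K$, so $\max_{n\le K}\sqrt n\,\mathcal E_n\ge cK^{1/2-\theta}$. The maximizing $n$ tends to infinity with $K$ and satisfies $\mathcal E_n\ge cn^{-\theta}$. This proves the statement about the upper limit. ∎

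*Proof of Corollary 4.* The bounds $1/2$ and $1/3$ on the update targets do not depend on the transition law. Each $\mathcal M_\delta$ therefore has the same optimal policy, with an action gap of at least $1/6$. Also $V^*(+)-V^*(-)=1/2$, and every transition has full support, so $\Sigma$ is positive definite. The states $s_1,s_2,\dots$ are i.i.d., with probabilities bounded below uniformly in $\delta$. This bounds $\rho^{-1}$ and the mixing time.

For a fixed scheme and horizon there are finitely many trajectories. Their probabilities, together with $Q^*$, $A$ and $\Sigma$, are continuous in $\delta$. Hence $\mathcal E_n(\mathcal M_\delta)\to\mathcal E_n$ as $\delta\to0$. ∎

## Appendix B. Proof of Theorem 5

From now on constants may depend on the MDP and the behavior policy. Put $\tau_k=1/\alpha_k=\ell_k^\beta$. All five profiles are positive integer sequences with
$$\ell_0=1,\qquad|\ell_{k+1}-\ell_k|\le1.\tag{12}$$
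They are defined for every $k\ge0$, and we let the algorithm run past time $K$. Consecutive stepsizes differ by a factor of at most $2$, and $|\tau_{k+1}-\tau_k|\le C\ell_k^{\beta-1}$.

For a function $B$ of a transition with stationary mean $\bar B$, define
$$\hat B(s)=\sum_{j\ge0}\big(\mathbb E[B(y_j)\mid s_0=s]-\bar B\big).$$
By geometric mixing, $B\mapsto\hat B$ is a bounded linear map, and
$$N_k=B(y_k)-\bar B+\hat B(s_{k+1})-\hat B(s_k)\quad\text{satisfies}\quad\mathbb E[N_k\mid\mathcal F_k]=0.\tag{13}$$

### B.1 An Expansion for Weighted Sums

Let $A_k=e_{s_k,a_k}(e_{s_k,a_k}-\gamma e_{s_{k+1},\pi^*(s_{k+1})})^\top$. This is a function of $y_k$ with stationary mean $A$, and
$$\Delta_{k+1}=\Delta_k+\alpha_k(\xi_k-A_k\Delta_k+R_k).\tag{14}$$
The remainder $R_k$ is bounded and vanishes when $\pi^*$ is greedy for $Q_k$. Assumption 1 therefore gives $\|R_k\|\le C\|\Delta_k\|^4$. By Lemma 11 in Appendix C,
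$$\mathbb E\|\Delta_k\|^2\le C\alpha_k,\qquad\mathbb E\|R_k\|\le C\alpha_k^2.\tag{15}$$

For a sequence $g$, write $\dot g_k=g_k-g_{k-1}$ and $(\partial g)_k=\tau_kg_k-\tau_{k-1}g_{k-1}$, where terms with index $-1$ are zero. For deterministic, finitely supported $g$, put $S(g)=\sum_kg_k\Delta_k$, $M(g)=\sum_kg_k\xi_k$, and
$$
\begin{aligned}
\mathsf E_1(g)&=\|g\|+\sum_k|g_k|\alpha_k+\sum_k|(\partial g)_k|\sqrt{\alpha_k},\\
\mathsf E_2(g)&=\Big(\sum_kg_k^2\alpha_k\Big)^{1/2}+\sum_k|g_k|\alpha_k^2+\sum_k|\dot g_k|\sqrt{\alpha_k}.
\end{aligned}
$$

**Lemma 10.** There is a vector $\nu$, depending only on the MDP and the behavior policy, such that
$$\mathbb E\|S(g)\|\le C\,\mathsf E_1(g),\tag{16}$$
$$\mathbb E\Big\|AS(g)-M(g)-S(\partial g)+\nu\sum_kg_k\alpha_k\Big\|\le C\,\mathsf E_2(g).\tag{17}$$

*Proof.* Multiplying (14) by $\tau_kg_k$ and summing by parts gives
$$AS(g)=M(g)+S(\partial g)-\sum_kg_k(A_k-A)\Delta_k+\sum_kg_kR_k.\tag{18}$$
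For a fixed matrix-valued $B$, (13) and another summation by parts give
$$\sum_kg_k(B(y_k)-\bar B)\Delta_k=\sum_kg_kN_k\Delta_k+\sum_k\dot g_k\hat B(s_k)\Delta_k+\sum_kg_k\alpha_k\hat B(s_{k+1})(\xi_k-A_k\Delta_k+R_k).\tag{19}$$
By (15) and martingale orthogonality, the three sums on the right have expected norms at most
$$C\Big(\sum_kg_k^2\alpha_k\Big)^{1/2},\qquad C\sum_k|\dot g_k|\sqrt{\alpha_k},\qquad C\sum_k|g_k|\alpha_k.$$
Since $|\dot g_k|\le C\alpha_k(|(\partial g)_k|+|g_k|)$, each is at most $C\mathsf E_1(g)$. The other terms on the right of (18) obey the same bound, which proves (16). Adding back the term $\bar BS(g)$, we also obtain
$$\mathbb E\Big\|\sum_kg_kB(y_k)\Delta_k\Big\|\le C_B\,\mathsf E_1(g).\tag{20}$$

For (17), take $B(y_k)=A_k$ in (19). The first two sums are $O(\mathsf E_2(g))$ in expected norm, and so are the terms containing $R_k$ in (18) and (19). Two terms remain.

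Let $\nu$ be the stationary mean of $\hat B(s_{k+1})\xi_k$. By geometric decay of correlations,
$$\mathbb E\Big\|\sum_kg_k\alpha_k\big(\hat B(s_{k+1})\xi_k-\nu\big)\Big\|^2\le C\sum_kg_k^2\alpha_k^2\le C\,\mathsf E_2(g)^2.$$
For $\sum_kg_k\alpha_k\hat B(s_{k+1})A_k\Delta_k$, apply (20) to the sequence $g\alpha$ and the function $y_k\mapsto\hat B(s_{k+1})A_k$. Since $\partial(g\alpha)=\dot g$, we have $\mathsf E_1(g\alpha)\le\mathsf E_2(g)$. ∎

### B.2 Proof of Theorem 5

Extend $w$ and $\omega$ by zero outside $[1,K]$. For bounded weights, (17) and Lemma 12 give
$$\sqrt K\,\mathcal E_K\le C\Big(\log^2K+\big|\|w\|-\sqrt K\big|+\Big|\sum_kw_k\alpha_k\Big|+\mathsf E_2(w)+\mathbb E\|S(\partial w)\|\Big).\tag{21}$$
We check that the weights are bounded and that every term is $O(K^{1/2-\theta})$. All five schemes have $1/2<\beta<1$ and $2\theta\le\beta\le1-\theta$.

**Sums of stepsizes.** Each dyadic range $[2^m,2^{m+1})$ splits into $O(1)$ intervals on which $\ell$ is affine. On each interval, either the slope is $\pm1$, or the interval lies in $J_m$ and $\ell=\lceil2^{m/2}\rceil$. The second case occurs only in the signed schemes, where $\beta=2\theta$. Since $\ell_k\le k+1$, summing over dyadic ranges gives
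$$\sum_{k\le K+2:\ \dot\ell_k\ne0}\ell_k^{-s}\le C_sK^{1-s},\qquad0\le s<1.\tag{22}$$
The constant part of $J_m$ contributes $O(2^{m(1-\beta)})$ to $\sum\alpha_k$ and $O(2^{m(1-\theta-\beta)})$ to $\sum\alpha_k^2$. Only $O(\log K)$ other times have $\dot\ell_k=0$. Using (22) with $s=\beta$ and $s=1/2+\theta$, we obtain
$$\sum_{k\le K}\alpha_k\le CK^{1-\beta},\qquad\sum_{k\le K}\alpha_k^2\le CK^{1/2-\theta}.\tag{23}$$

**Normalization.** In the signed schemes, $\tau$ is constant and of order $K^\theta$ on $J$, and $|J|$ is of order $K^{1-\theta}$. Thus $\sum_{k\in J}\alpha_k\ge cK^{1-\beta}$, and (23) gives $\lambda=O(1)$.

In every scheme, $\omega-\lambda\mathbf 1_J$ is therefore bounded and equals $1$ at all but $O(K^{1-\theta})$ times in $[1,K]$. It follows that $\kappa=1+O(K^{-\theta})$, that $w$ is bounded, and that $|\|w\|-\sqrt K|=O(K^{1/2-\theta})$.

**Bias and $\mathsf E_2(w)$.** In the signed schemes $\sum_kw_k\alpha_k=0$. In the others $\beta=1/2+\theta$, so (23) bounds this sum by $CK^{1/2-\theta}$. The weights have bounded total variation, so (23) and $\beta\ge2\theta$ also give $\mathsf E_2(w)\le CK^{1/2-\theta}$.

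**The term $S(\partial w)$.** In the signed schemes, $\partial\mathbf 1_J$ has two nonzero entries, each of order $K^\theta$. By (15) and $\theta\le1/3$,
$$\mathbb E\|S(\partial\mathbf 1_J)\|\le CK^{\theta/2}\le CK^{1/2-\theta}.$$
It remains to treat $\partial\omega$. Its entry at $k=1$ contributes $O(1)$. For $k\ge2$, write
$$(\partial\omega)_k=g_k+g_k',\qquad g_k=\omega_{k-1}\dot\tau_k,\qquad g_k'=\tau_k\dot\omega_k.$$

We have $|g_k|\le C\ell_k^{\beta-1}\mathbf 1\{\dot\ell_k\ne0\}$. The difference $\tau_k\dot\tau_k-\tau_{k-1}\dot\tau_{k-1}$ is $O(\ell_k^{2\beta-2})$ inside a sloped interval and zero inside a constant one. At the $O(\log K)$ remaining times it is $O(\ell_k^{2\beta-1})$. Since $\sum_k|\dot\omega_k|=2$,
$$\mathsf E_1(g)\le C\Big(\sum\ell_k^{2\beta-2}\Big)^{1/2}+C\sum\big(\ell_k^{-1}+\ell_k^{3\beta/2-2}\big)+C(1+K^{3\beta/2-1})\log K,$$
where the sums run over the times in (22). Both terms in the second sum are at most $\ell_k^{\beta-3/2}$. By (16) and (22),
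$$\mathbb E\|S(g)\|\le CK^{\beta-1/2}\le CK^{1/2-\theta}.$$

If $n=1$, then $g'$ is supported at $K+1$, and (15) gives $\mathbb E\|S(g')\|\le C\sqrt{\tau_{K+1}}$. This is $O(K^{1/3})=O(K^{1/2-\theta})$ in the first scheme and $O(1)$ in the horizon-aware schemes.

In the two remaining schemes, $n=\lceil K^{1-\theta}\rceil\ge K^\beta$ and $\beta=1-3\theta/2$. Here $g_k'=-\tau_k/n$ on $n$ consecutive times and $g_k'=0$ elsewhere. Therefore
$$\mathsf E_1(g')\le C\Big(\frac{K^\beta}{\sqrt n}+1+\frac{K^{3\beta/2}}n+K^{3\beta/2-1}\Big)\le CK^{\beta-(1-\theta)/2}=CK^{1/2-\theta}.$$
By (16), this bounds the last term of (21) and completes the proof. ∎

## Appendix C. Supporting Lemmas

Both lemmas use standard methods. The first uses a Lyapunov function corrected by a Poisson equation, as in Benveniste et al. (1990). The second uses Lindeberg's method with Gaussian smoothing, as in Bolthausen (1982). We include proofs because our stepsizes need not be monotone and $\Sigma$ may be singular.

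**Lemma 11.** Let $\alpha_k=\ell_k^{-\beta}$, where $\beta\in(0,1)$ and $\ell$ is a positive integer sequence satisfying (12). Then $\mathbb E\|\Delta_k\|^4\le C\alpha_k^2$, with $C$ independent of $k$ and $\ell$.

*Proof.* The iterates stay in $[0,(1-\gamma)^{-1}]^d$. Choose an even $m\ge4$ with $\gamma d^{1/m}<1$, and set
$$W(\Delta)=\sum_{s,a}\frac{\Delta(s,a)^m}{m\,\mu(s,a)}.$$
The stationary mean update is $\bar U(Q)=\operatorname{diag}(\mu)(\mathcal TQ-Q)$. With $\Delta=Q-Q^*$, the contraction property of $\mathcal T$ and Hölder's inequality give
$$\langle\nabla W(\Delta),\bar U(Q)\rangle\le\gamma\|\Delta\|_\infty\|\Delta\|_{m-1}^{m-1}-\|\Delta\|_m^m\le-(1-\gamma d^{1/m})\|\Delta\|_m^m.$$

The function $\hat U(Q,s)$ is bounded and Lipschitz in $Q$ on the cube. Define
$$W_k=W(\Delta_k)+\alpha_k\langle\nabla W(\Delta_k),\hat U(Q_k,s_k)\rangle.$$
Young's inequality gives
$$|W_k-W(\Delta_k)|\le\tfrac12W(\Delta_k)+C\alpha_k^m.\tag{24}$$
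We have $\|\Delta_{k+1}-\Delta_k\|\le C\alpha_k$ and $|\alpha_{k+1}-\alpha_k|\le C\alpha_k^2$. Taylor's formula and (13), applied to $U(Q_k,\cdot)$, therefore give
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-c\alpha_k\|\Delta_k\|^m+C\alpha_k^2(\|\Delta_k\|+\alpha_k)^{m-2}.$$
By Young's inequality and (24), there is $c_1\in(0,1)$ with
$$\mathbb EW_{k+1}\le(1-c_1\alpha_k)\mathbb EW_k+C\alpha_k^{1+m/2}.$$

Put $x_k=\tau_k^{m/2}\max\{\mathbb EW_k,0\}$. When $\ell_k$ exceeds a constant, $(\tau_{k+1}/\tau_k)^{m/2}\le1+C/\ell_k\le1+c_1\alpha_k/2$, and so
$$x_{k+1}\le(1-c_1\alpha_k/2)x_k+C\alpha_k.$$
For smaller $\ell_k$, boundedness of the iterates gives $x_{k+1}\le C$. Since $x_0\le C$, induction yields $\sup_kx_k\le C$. By (24), $\mathbb E\|\Delta_k\|^m\le C\alpha_k^{m/2}$, and Jensen's inequality finishes the proof. ∎

**Lemma 12.** If $w$ is supported on $[1,K]$, $K\ge2$, and $|w_k|\le C_w$, then
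$$\mathcal W_1\big(M(w),\mathcal N(0,\|w\|^2\Sigma)\big)\le C\log^2K,$$
where $C$ may also depend on $C_w$.

*Proof.* Both vectors vanish in the coordinates where the diagonal matrix $\Sigma$ vanishes. After deleting those coordinates, we may assume that $\Sigma$ is positive definite.

Let $Z\sim\mathcal N(0,\Sigma)$ and let $f$ be 1-Lipschitz. Put
$$X_k=\sum_{i<k}w_i\xi_i,\qquad r_k=1+\sum_{i\ge k}w_i^2,\qquad f_k(x)=\mathbb Ef(x+\sqrt{r_k}\,Z).$$
Differentiating the Gaussian density gives $\|\nabla^2f_k\|\le C$ and $\|\nabla^3f_k\|\le C/r_k$. Since $f_k(x)=\mathbb Ef_{k+1}(x+w_kZ)$ and $\mathbb E[\xi_k\mid\mathcal F_k]=0$, Taylor's formula gives
$$\mathbb Ef_{k+1}(X_{k+1})-\mathbb Ef_k(X_k)=\frac{w_k^2}2\,\mathbb E\big\langle\nabla^2f_{k+1}(X_k),\ \xi_k\xi_k^\top-\Sigma\big\rangle+O\Big(\frac{w_k^2}{r_{k+1}}\Big).\tag{25}$$

By geometric mixing, there is a positive integer $t\le C\log K$ such that $\|\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_{k-t}]-\Sigma\|\le1/K$ for all $k>t$. For these $k$, replacing $X_k$ by $X_{k-t}$ on the right of (25) costs $O(tw_k^2/r_{k+1})$, and the remaining expectation is $O(1/K)$. For $k\le t$, the right side is $O(1)$.

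Since $r_k\le Cr_{k+1}$, we have $\sum_kw_k^2/r_{k+1}\le C\log r_1\le C\log K$. Summing (25) gives
$$|\mathbb Ef_{K+1}(M(w))-f_1(0)|\le C\log^2K.$$
Finally, $|f_{K+1}-f|\le C$ and $|f_1(0)-\mathbb Ef(\|w\|Z)|\le C$. Taking the supremum over $f$ proves the lemma. ∎
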